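# Cumulant Growth and the Accuracy of the Wavelet Test for Stationarity of Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The test for stationarity based on temporally smoothed wavelet periodograms has been stated to attain its nominal size at a polynomial rate when the cumulants of the point process are integrable. We show that this assumption gives no rate at all. For the test at a single scale, with a smooth real or analytic wavelet and non-random critical values, we construct a stationary process whose size error decays arbitrarily slowly along a sequence of record lengths. Its cumulants agree with those of a Poisson process up to any prescribed order. We then determine the growth condition that is missing. In classes defined by a monotone bound on the total variation of the $r$th cumulant, every process has a polynomial rate if and only if the bound is at most a power of $r!$. Among processes with an independent Poisson component, the threshold moves to $\exp\{O(r^2)\}$. For these processes a bound of $\exp\{o(r^2)\}$ gives error $O(T^{-1/2})$ on a record of length $T$, with suitable smoothing, and here $o$ cannot be replaced by $O$.

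## 1 Introduction

Let $N(t)=\{N_1(t),\ldots,N_p(t)\}^{\rm T}$ be a simple, strictly stationary point process observed on $(0,T]$. Its dependence structure is described by the reduced cumulant measures
$$
{\rm cum}\{dN_{i_1}(t+u_1),\ldots,dN_{i_{r-1}}(t+u_{r-1}),dN_{i_r}(t)\}=\Gamma_{i_1\ldots i_r}(du)\,dt,
$$
in which we include the masses due to coincident times. Write $\|\Gamma_r\|$ for the largest total variation among the measures of order $r$. The usual mixing condition of spectral analysis, due to Brillinger (1972), makes each $\|\Gamma_r\|$ finite. It does not restrict how these numbers grow with $r$.

Under this condition, Cohen and Gibberd (2022) propose a likelihood ratio test for stationarity that compares smoothed wavelet periodograms on disjoint segments of the record. Their Theorem 3, in the numbering of the arXiv version, concerns a smoothing parameter of order $T^c$ with $0<c<1/2$. It states that the chi-squared approximation has error $O(T^{-\min(c,1/2-c)})$, which is $O(T^{-1/4})$ at best. The proof passes from bounds on individual cumulants to a distributional remainder by Cornish–Fisher inversion.

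Other quantitative results for dependent point processes assume more. The method of cumulants gives Berry–Esseen bounds when cumulants grow at most like a power of $r!$ (Saulis and Statulevičius, 1991; Döring et al., 2022). Błaszczyszyn et al. (2019) and Fenzl (2019) discuss this approach for processes with fast decay of correlations. Cong et al. (2026) obtain rates from mixing conditions of a different kind. These are sufficient conditions, and we are not aware of a converse for stationary point processes.

Here we show that Brillinger mixing alone supports no rate, so the rate above cannot hold under that assumption. The size error is governed by the number $m$ of cumulants whose $r$th roots are still small relative to a power of $T$. In the worst case it is polynomial in $1/m$. If the process has an independent Poisson component, it is exponentially small in $m$, until an error that is a power of $1/T$ takes over. Upper and lower bounds of each kind give necessary and sufficient growth conditions for a polynomial rate.

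The lower bounds draw on limited independence. Bradley and Pruss (2009) construct stationary $m$-wise independent sequences that violate the central limit theorem; our processes must instead have integrable cumulants of every order. For threshold functions of $m$-wise independent bits, the error is polynomial in $1/m$ (Diakonikolas et al., 2010; Benjamini et al., 2012), and adding noise makes it exponentially small (Derksen et al., 2024). Our two regimes parallel these. The additional difficulty is to produce the effect in one stationary process, at infinitely many scales and at a given significance level, while respecting a prescribed bound on all its cumulants.

## 2 Test for stationarity

### 2.1 Formulation

Fix a number of segments $K=2^j\ge2$, and let the smoothing parameter be $\kappa=\kappa_0T^c$ with $\kappa_0>0$ and $0<c<1$.

**Assumption 1.** The wavelet $\psi$ is a Schwartz function with $\int\psi=0$ and $\|\psi\|_2=1$. Either it is real, and we set $\beta=1$, or its Fourier transform vanishes at negative frequencies, and we set $\beta=2$. It is truncated to $(-\alpha/2,\alpha/2)$, where $1\le\alpha=\alpha_T\le\kappa^{1/2}$. Either $\psi$ vanishes outside this interval, or $\alpha$ is at least a fixed positive power of $T$.

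**Assumption 2.** The smoothing function $h$ is non-negative, has bounded variation, is supported in $[-1/2,1/2]$ and integrates to one.

The condition on $\alpha$ makes precise the convention that truncation is negligible. Assumption 1 covers the Mexican hat wavelet and all smooth compactly supported real wavelets. The Morlet wavelet satisfies it only approximately.

Put $a=T/\{K(\alpha+\kappa)\}$, which is of order $T^{1-c}$, and $u_k=(k-1/2)(\alpha+\kappa)$. With time measured in units of $a$, the wavelet transform and smoothed periodograms are
$$
w(u)=a^{-1/2}\int\psi^*(t/a-u)\,dN(t),\qquad \Omega_k=\kappa^{-1}\int h\{(u-u_k)/\kappa\}\,w(u)w(u)^{\rm H}du,
$$
for $k=1,\ldots,K$. They are computed with the truncated wavelet, and so use only events in $(0,T]$. With $\mathcal P(u)=\int\psi(t)\psi^*(t-u)dt$, the effective degrees of freedom are
$$
n=\Big\{\kappa^{-2}\iint h(u/\kappa)h(v/\kappa)|\mathcal P(u-v)|^2du\,dv\Big\}^{-1}=\frac{\kappa}{\|h\|_2^2\|\mathcal P\|_2^2}+O(1).
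$$
The statistic $-2\log\Lambda_j$ of Cohen and Gibberd is
$$
L=\beta n\Big\{K\log\det\Big(K^{-1}\sum_k\Omega_k\Big)-\sum_k\log\det\Omega_k\Big\},
$$
with $L=\infty$ if some $\Omega_k$ is singular. It is referred to $\chi^2_\nu$, where $\nu=(K-1)\{p+\beta p(p-1)/2\}$.

Fix $x>0$, which determines the nominal level. The size error of the test with critical value $x_T$ is
$$
\Delta_T=|{\rm pr}(L>x_T)-{\rm pr}(\chi^2_\nu>x)|.
$$
Our upper bounds are for $x_T=x$. Our lower bounds hold for any given non-random critical values $x_T\to x$.

### 2.2 Classes of processes

**Assumption 3.** The process is simple and strictly stationary, $\|\Gamma_r\|<\infty$ for all $r\ge2$, and $\int|u|\,|\Gamma_{i_1i_2}|(du)<\infty$ for all $i_1,i_2$. The spectral density matrix at zero frequency, $S(0)=\{\Gamma_{i_1i_2}(\mathbb R)\}$, is non-singular.

Let $B=(B_r)$ be a non-decreasing sequence with $B_r\ge r$. Let $\mathcal N(B)$ be the class of processes satisfying Assumption 3 and
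$$
\|\Gamma_r\|^{1/r}=O(r^3B_r)\qquad(r\to\infty).
$$
The factor $r^3$ is a convenient normalization. Every process satisfying Assumption 3 belongs to some such class. The subclass $\mathcal N_P(B)$ consists of superpositions of a stationary process and an independent homogeneous Poisson process with all $p$ rates positive. Finally, define
$$
m(T)=\max\{r:B_r\le T\}.
$$
This is at most $T$ and tends to infinity.

## 3 Size of the test under stationarity

### 3.1 Upper and lower bounds

Assumptions 1 and 2 hold throughout. In both theorems, $\delta>0$ is a constant depending only on $p$, $K$ and $c$. Proofs are in the Appendix.

**Theorem 1.**

(i) *Every process in $\mathcal N(B)$ has $\Delta_T=O\{m(T^\delta)^{-1/4}\}$.*

(ii) *Let $\mathcal T$ be an unbounded set of record lengths on which $m(T)\le T^\delta$. There is a process in $\mathcal N(B)$ with*
$$
\Delta_T\ge m(T)^{-(\nu+6)/4}
$$
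*for arbitrarily large $T\in\mathcal T$.*

Part (i) is a bound of the classical cumulant type. It shows that the chi-squared limit is valid under Assumption 3 for every $0<c<1$. Part (ii) shows that polynomial dependence on $m$ is unavoidable. A Poisson component changes this.

**Theorem 2.**

(i) *For every process in $\mathcal N_P(B)$ there is $\gamma>0$ such that*
$$
\Delta_T=O\big[T^{-\min(c,1-c)}+\exp\{-\gamma\, m(T^\delta)\}\big].
$$

(ii) *Let $\mathcal T$ be an unbounded set of record lengths on which $m(T)\le\delta\log T$. There is a process in $\mathcal N_P(B)$ with*
$$
\Delta_T\ge\exp\{-85\,m(T)\}
$$
*for arbitrarily large $T\in\mathcal T$.*

In part (ii) of both theorems, the process can be chosen to have the cumulant measures of a fixed Poisson process up to any prescribed order. Each of its reduced cumulant measures also has compact support.

**Corollary 1.** *For any $\varepsilon_T\to0$ there is a process satisfying Assumption 3, with the two properties just stated, such that $\Delta_T\ge\varepsilon_T$ for arbitrarily large $T$.*

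Thus stronger decay of each cumulant separately does not restore a rate. Nor does a Bartlett correction, or any calibration computed from the true cumulants up to a fixed order, since on these processes it yields a fixed sequence $x_T$.

Say that a process has a *polynomial rate* if $\Delta_T=O(T^{-\varepsilon})$ for some $\varepsilon>0$, with $x_T=x$.

**Corollary 2.**

(i) *Every process in $\mathcal N(B)$ has a polynomial rate if and only if $\log B_r=O(\log r)$.*

(ii) *Every process in $\mathcal N_P(B)$ has a polynomial rate if and only if $\log B_r=O(r)$.*

(iii) *If $\log B_r=o(r)$, every process in $\mathcal N_P(B)$ has $\Delta_T=O(T^{-\min(c,1-c)})$. In contrast, for each $\varepsilon>0$ there is a class $\mathcal N_P(B)$ with $\log B_r=O(r)$ that contains a process with $\Delta_T\ge T^{-\varepsilon}$ for arbitrarily large $T$.*

Part (i) says that the factorial growth condition used in the method of cumulants is necessary for these classes. We do not determine the best exponents in Theorem 1 or the best constants in Theorem 2.

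### 3.2 Worked examples

Consider a subcritical linear Hawkes process with positive baseline rates and excitation kernels with finite first moments. In its cluster representation (Hawkes and Oakes, 1974), the childless immigrants form an independent Poisson process. Moreover, $\|\Gamma_r\|$ is at most a multiple of the $r$th moment of the cluster size, which has an exponential tail. The process therefore lies in $\mathcal N_P(B)$ with $B_r=r$. Choosing $c=1/2$ gives $\Delta_T=O(T^{-1/2})$.

Next take $B_r=r^\zeta$ with $\zeta$ large. Processes with a Poisson component still have error $O(T^{-1/2})$ at $c=1/2$. Without one, Theorem 1 gives a process whose error is at least $T^{-(\nu+6)/(4\zeta)}$ along a sequence. Even factorial growth bounds therefore do not secure any fixed exponent.

Finally take $B_r=\exp(r^\zeta)$ with $\zeta>1$. The worst error in $\mathcal N(B)$ lies between two powers of $1/\log T$. In $\mathcal N_P(B)$ the worst error is $\exp\{-(\log T)^{1/\zeta}\}$, up to a constant factor in the exponent. Both lower bounds are along a sequence.

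## 4 Construction of the counterexamples

Let $P$ consist of $p$ independent unit-rate Poisson processes. Call a stationary process a *base process with range* $R\ge1$ if it has the following properties.

- Its restrictions to any two sets more than $R$ apart are independent.
- On each bounded interval, its law has a bounded density with respect to that of $P$.
- It has the law of $P$ on unit intervals, and the same moment measures as $P$ of orders one and two.

**Proposition 1.** *A base process with range $R$ has $\|\Gamma_r\|\le(Cr^3R)^r$ for all $r\ge2$, where $C$ is an absolute constant.*

We now modify a base process $N$ in a way that affects the test but cannot be seen from any $m$ event times. Put
$$
g_k(u)=\{\beta n/(2\kappa)\}^{1/2}h\{(u-u_k)/\kappa\},\qquad f=(g_1-g_2)/\sqrt2.
$$
Cut $\mathcal I=[0,K(\alpha+\kappa)]$ into $8m$ intervals carrying equal shares of $\int f^2$. Remove a length $\alpha/2+2$ from both ends of each, leaving intervals $\mathcal I_l$. With $w_1$ the first component of the truncated transform, set
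$$
X_l=\kappa^{-1/2}\int_{\mathcal I_l}f(u)\{|w_1(u)|^2-E|w_1(u)|^2\}\,du.
$$
Each $X_l$ depends only on events in an interval $D_l\subset[0,T]$, and these intervals are at least $4a$ apart.

For a frequency $\omega$ with $225m\le\omega^2\le226m$, to be chosen later, let $\mu_l=Ee^{i\omega X_l}$ and
$$
\Xi={\rm Re}\sum_{A\subset\{1,\ldots,8m\},\ |A|>m}\ \prod_{l\in A}(e^{i\omega X_l}-\mu_l)\prod_{l\notin A}\mu_l. \tag{1}
$$
This is $\cos(\omega\sum_lX_l)$ with the terms of order at most $m$ removed from its Hoeffding (1948) decomposition. We shall show that $|\Xi|\le2$. Write $\Xi_b$ for the same functional applied to the events in $[b,b+T]$.

Take an independent Poisson process of rate $1/T$, and keep the points that have no other point within distance $4T$. This gives a hard-core process $\mathcal A$ (Matérn, 1960) of intensity $e^{-8}/T$. For a bounded functional $\phi$ of the events in a bounded set, define $N^*$ by
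$$
E\phi(N^*)=E\Big\{\phi(N)\prod_{b\in\mathcal A}(1+\Xi_b/2)\Big\}. \tag{2}
$$
The product is over those $b$ for which $[b,b+T]$ lies within distance $R$ of that set.

**Proposition 2.** *Let $N$ be a base process and let $x_T\to x$. There is $\delta>0$, depending only on $p$, $K$ and $c$, such that the following hold for all sufficiently large $T$ and $m$ with $m\le T^\delta$.*

(i) *Equation (2) defines a base process with range $12T$. It has the same law as $N$ on every union of $m$ intervals of length $a$.*

(ii) *For a suitable $\omega$,*
$$
|{\rm pr}\{L(N^*)>x_T\}-{\rm pr}\{L(N)>x_T\}|\ge2m^{-(\nu+6)/4}.
$$

(iii) *If $m\le\delta\log T$ and $P$ is independent of the other processes, then for a suitable $\omega$,*
$$
|{\rm pr}\{L(N^*+P)>x_T\}-{\rm pr}\{L(N+P)>x_T\}|\ge2e^{-85m}.
$$

The counterexamples are obtained by repeating this modification at rapidly increasing record lengths.

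## Appendix: Proofs

Below, $C$ and $\gamma$ are large and small positive constants that may change from line to line and may depend on the process. We write $O(T^{-\infty})$ for a quantity smaller than every power of $1/T$.

By Assumption 1, truncating $\psi$ changes $w(u)$ by $O(T^{-\infty})$ in every $L^q$ norm, uniformly in $u$. The same holds for all the quadratic statistics below. This affects neither Wasserstein bounds nor characteristic functions at arguments up to $T^2$. We therefore use the untruncated wavelet in moment calculations, and the truncated one when identifying the events on which a statistic depends.

### Lemmas for Theorems 1–2

**Lemma 1.** *Let $M$ be a centred stationary vector-valued random signed measure with finite cumulant norms $\|\Gamma_r\|$. Let $v(u)=a^{-1/2}\int\mathcal K(u,t/a)\,dM(t)$, where $|\mathcal K(u,s)|\le C(1+|u-s|)^{-2}$. If $F$ is Hermitian valued with $\|F\|_\infty\le C$, then $Q=\kappa^{-1/2}\int v^{\rm H}Fv\,du$ satisfies*
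$$
|{\rm cum}_r(Q)|\le C^r\kappa^{-r/2}\|F\|_1\sum_\pi a^{|\pi|-r}\prod_{\sigma\in\pi}\|\Gamma_{|\sigma|}\|\qquad(r\ge2). \tag{3}
$$
*The sum is over the indecomposable partitions of an $r\times2$ table that have no singletons.*

*Proof.* By the formula of Leonov and Shiryaev (1959), the joint cumulant of $r$ products of two variables is the sum, over indecomposable partitions, of the products of the cumulants of the blocks. Singletons contribute zero.

A block $\sigma$ contributes $a^{1-|\sigma|/2}$ times an integral over one rescaled time variable, and over the lags with respect to a reduced cumulant measure. Fix the lags. What remains is an integral, over the $r$ row variables and $|\pi|$ block variables, of a product of kernels along the $2r$ edges of a connected bipartite graph.

Bound the kernels off a spanning tree by their suprema, and do the same for all but one factor $F$. Integrating along the tree from its leaves gives at most $C^r\|F\|_1$. Now integrate over the lags and sum over component indices. ∎

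There are at most $(2r)^{2r}$ partitions, each with $|\pi|\le r$. Hence, for $N\in\mathcal N(B)$ and $\|F\|_1=O(\kappa)$,
$$
|{\rm cum}_r(Q)|\le\kappa^{1-r/2}(CB_{2r}^{10})^r. \tag{4}
$$

Let $\mathcal H$ be the space of real symmetric $p\times p$ matrices if $\beta=1$, and of Hermitian matrices if $\beta=2$, with the trace inner product. Put $\Sigma=Ew(u)w(u)^{\rm H}$ and $z=\Sigma^{-1/2}w$. A *quadratic statistic* is
$$
Q(F)=\kappa^{-1/2}\int\{z(u)^{\rm H}F(u)z(u)-{\rm tr}F(u)\}\,du,
$$
where $F$ takes values in $\mathcal H$, has supremum and total variation $O(1)$, and has support of measure $O(\kappa)$. All estimates are uniform over such $F$.

We have
$$
Ew(u)w(v)^{\rm H}=\int\mathcal P(u-v-s/a)\,\Gamma_2(ds)=\mathcal P(u-v)S(0)+O(a^{-1}),
$$
with the remainder bounded in both $L^1$ and $L^\infty$ as a function of $u-v$. In particular $\Sigma=S(0)+O(a^{-1})$. If $\beta=2$, then $Ew(u)w(v)^{\rm T}=0$, because $\psi$ is orthogonal to every translate of $\psi^*$.

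In the covariance of two quadratic statistics, the fourth-order block is $O(a^{-1})$, as in (3). The pairings give
$$
\frac2{\beta\kappa}\iint|\mathcal P(u-v)|^2\,{\rm tr}\{F(u)F'(v)\}\,du\,dv+O(a^{-1}).
$$
By bounded variation,
$$
{\rm cov}\{Q(F),Q(F')\}=\frac{2\|\mathcal P\|_2^2}{\beta\kappa}\int{\rm tr}(FF')\,du+O(\kappa^{-1}+a^{-1}). \tag{5}
$$

Set $\epsilon=(\beta n/2)^{-1/2}$ and $Y_k=\epsilon^{-1}(\Sigma^{-1/2}\Omega_k\Sigma^{-1/2}-I)$, and let $Y=(Y_1,\ldots,Y_K)\in\mathcal H^K$. Since ${\rm tr}(AY_k)=Q(g_kA)$ for $A\in\mathcal H$, equation (5) gives
$$
{\rm var}(Y)=I+O(\kappa^{-1}+a^{-1}).
$$

For $y\in\mathcal H^K$, let $\bar y$ be the mean of the $y_k$ and put $y'_k=y_k-\bar y$. The orthogonal projection $\Pi y=(y'_k)$ has rank $\nu$. Then $L=\ell(Y)$, where
$$
\ell(y)=-2\epsilon^{-2}\sum_k\log\det\{I+\epsilon(I+\epsilon\bar y)^{-1}y'_k\}.
$$
When $\epsilon|y|$ is small, Taylor expansion gives
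$$
\ell(y)=|\Pi y|^2-\epsilon\sum_k{\rm tr}\big(2\bar y\,y_k'^2+\tfrac23y_k'^3\big)+O(\epsilon^2|\Pi y|^2|y|^2). \tag{6}
$$

**Lemma 2.** *Let $N\in\mathcal N(B)$, and let $X$ be a vector of a fixed number $d$ of quadratic statistics. Write $V={\rm var}(X)$ and $q_r(t)={\rm cum}_r(t^{\rm T}X)$. There is $\gamma_0\in(0,1)$ such that, for $2\le m\le m(\kappa^{1/100})/4$ and $|t|\le\gamma_0m^{1/2}$,*
$$
Ee^{it^{\rm T}X}=\exp\big\{-\tfrac12t^{\rm T}Vt-\tfrac i6q_3(t)+\tfrac1{24}q_4(t)+O(\kappa^{-3/2}|t|^5)\big\}+O(e^{-m}). \tag{7}
$$
*Furthermore, the $L^1$ Wasserstein distance from $X$ to a centred normal vector with covariance $V$ is $O\{m(T^\delta)^{-1/2}\}$. Here $\delta>0$ may be any sufficiently small number, depending only on $d$ and $c$.*

*Proof.* Fix a unit vector $\theta$, and let $\Phi(s)=\exp\{\sum_{r=2}^{2m}q_r(\theta)s^r/r!\}$ for complex $s$. By (4), $q_r(\theta)=O(\kappa^{1-r/2})$ for $r\le6$, and $|q_r(\theta)|\le\kappa(C\kappa^{-2/5})^r$ for $7\le r\le2m$. On $|s|\le m^{1/2}\le\kappa^{1/200}$, the terms with $r\ge5$ therefore sum to $O(\kappa^{-3/2}|s|^5)$, and $|\Phi(s)|\le\exp(C|s|^2)$.

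Choose $\gamma_0\le1/e$ so that $|\Phi|\le e^m$ on the circle of radius $s_0=e\gamma_0m^{1/2}$. By Cauchy's inequality, the $r$th Taylor coefficient of $\Phi$ is at most $e^ms_0^{-r}$ in modulus. For $r\le2m$ this coefficient equals $E(\theta^{\rm T}X)^r/r!$.

For real $|s|\le s_0/e$, expand $\Phi(is)$ and $Ee^{is\theta^{\rm T}X}$ through degree $2m-1$. The two polynomials agree. The first remainder is at most $\sum_{r\ge2m}e^{m-r}$. The second is at most $E(s\theta^{\rm T}X)^{2m}/(2m)!\le e^{-m}$. This proves (7).

Now take $m=\lfloor m(T^\delta)/4\rfloor$ and $s_1=\gamma_0m^{1/2}$. Let $U$ be an independent vector with a Schwartz density and a characteristic function supported in the unit ball. Add $U/s_1$ to both $X$ and the normal vector, at a Wasserstein cost of $O(1/s_1)$.

By (7) and Fourier inversion, the resulting densities differ by at most $Cs_1^d(e^{-m}+\kappa^{-1/2}s_1^3)$. Their Wasserstein distance is at most the integral of $|y|$ times their absolute difference. Split this integral at $|y|=s_1$ and use bounded second moments to get
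$$
Cs_1^{2d+1}(e^{-m}+\kappa^{-1/2}s_1^3)+C/s_1.
$$
This is $O(1/s_1)$ when $\delta$ is small. ∎

**Lemma 3.** *Suppose $Y$ is coupled to a standard normal $Y^\circ$ with $E|Y-Y^\circ|\le s$. Locally uniformly in $x>0$, the symmetric difference of $\{L\le x\}$ and $\{|\Pi Y^\circ|^2\le x\}$ has probability $O(s^{1/2}+\kappa^{-1/4})$.*

*Proof.* Outside an event of probability $O(s^{1/2}+\kappa^{-1/2})$, we have $|Y-Y^\circ|\le s^{1/2}$ and $|Y|\le\kappa^{1/4}$. Then (6) gives $L^{1/2}=|\Pi Y|\{1+O(\kappa^{-1/4})\}$. The two events can now differ only if $|\Pi Y^\circ|$ is within $O(s^{1/2}+\kappa^{-1/4})$ of $x^{1/2}$, and $|\Pi Y^\circ|$ has a bounded density. ∎

**Lemma 4.** *If $N\in\mathcal N_P(B)$, then uniformly in $t\in\mathcal H^K$,*
$$
|Ee^{i\langle t,Y\rangle}|\le e^{-\gamma|t|^2}+O(T^{-\infty}).
$$

*Proof.* We use symmetrization for quadratic forms, as in Götze (1979). Write $\langle t,Y\rangle=|t|Q(F)$, where $F=\sum_kg_kt_k/|t|$. Split the Poisson component into independent halves $P_1$ and $P_2$, each with rates $\lambda_i>0$. Let $P_1'$ be an independent copy of $P_1$, and let $\tilde z$ be the transform of $P_1-P_1'$, multiplied by $\Sigma^{-1/2}$.

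Apply the Cauchy–Schwarz inequality conditionally on everything except $P_1$. In the difference of the two resulting exponents, the only term involving $P_2$ is $\vartheta\int G(s/a)^{\rm T}dP_2(s)$, where $\vartheta=|t|(\kappa a)^{-1/2}$ and
$$
G(s)^{\rm T}=2\,{\rm Re}\int\tilde z(u)^{\rm H}F(u)\Sigma^{-1/2}\psi^*(s-u)\,du.
$$
Taking the expectation over $P_2$ gives
$$
|Ee^{i\langle t,Y\rangle}|^2\le E\exp\Big[-a\sum_i\lambda_i\int\{1-\cos\vartheta G_i(s)\}\,ds\Big]. \tag{8}
$$

Put $\eta=(1-c)/4$. We claim that, with probability $1-O(T^{-\infty})$,
$$
\sup_s|G(s)|+\sup_s|G'(s)|\le T^\eta,\qquad\int_{\mathcal I}|G|^2\ge\gamma\kappa. \tag{9}
$$

Both suprema are at most $C\sup_{\mathcal I}|\tilde z|$. All moments of $\tilde z(u)$ and $\tilde z'(u)$ are bounded. The first claim follows from Sobolev's inequality on unit intervals and Markov's inequality.

For the second claim, $G$ is a transform of $P_1-P_1'$ of the type in Lemma 1. With $\tilde F=\Sigma^{-1/2}F\Sigma^{-1/2}$, its kernel is the transpose of
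$$
2\,{\rm Re}\int\psi(s'-u)\psi^*(s-u)\tilde F(u)\,du.
$$
The squared $L^2$ norm of this kernel is
$$
(4/\beta)\iint|\mathcal P(u-v)|^2\,{\rm tr}\{\tilde F(u)\tilde F(v)\}\,du\,dv\ge\gamma\kappa.
$$
Values $s\notin\mathcal I$ contribute $O(1)$. Since $P_1-P_1'$ has uncorrelated increments, $E\int_{\mathcal I}|G|^2\ge\gamma\kappa$. By Lemma 1, all central moments of $\kappa^{-1/2}\int_{\mathcal I}|G|^2$ are bounded. Markov's inequality completes the proof of (9).

Assume (9). If $\vartheta\le T^{-\eta}$, then $|\vartheta G_i|\le1$, and the exponent in (8) is at most $-\gamma a\vartheta^2\kappa=-\gamma|t|^2$.

Suppose instead that $\vartheta>T^{-\eta}$. Some $|G_i|$ attains a value at least $\gamma$, and $G_i$ tends to zero at infinity. A change of variables gives
$$
\int(1-\cos\vartheta G_i)\,ds\ge T^{-\eta}\int_0^\gamma(1-\cos\vartheta y)\,dy\ge\gamma'T^{-3\eta}
$$
for some $\gamma'>0$. As $aT^{-3\eta}$ is of order $T^\eta$, this case contributes $O(T^{-\infty})$. ∎

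### Proofs of Theorems 1(i) and 2(i)

By Lemma 2 and the covariance of $Y$, we may take $s=O\{m(T^\delta)^{-1/2}+\kappa^{-1}+a^{-1}\}$ in Lemma 3. For small $\delta$ this gives Theorem 1(i).

For Theorem 2(i), put $m=\min\{\lfloor m(T^\delta)/4\rfloor,\lfloor\log^2T\rfloor\}$ and $d=\dim\mathcal H^K$. Apply Lemma 2 to $X=Y$, and let $e_T$ be the function with Fourier transform
$$
e^{-t^{\rm T}Vt/2}\{1-iq_3(t)/6+q_4(t)/24-q_3(t)^2/72\}.
$$
On $|t|\le\gamma_0m^{1/2}$, equation (7) shows that this differs from the characteristic function of $Y$ by at most
$$
C\kappa^{-3/2}(1+|t|)^9e^{-|t|^2/4}+Ce^{-m}.
$$
For larger $|t|$ use Lemma 4. With $U$ as in Lemma 2, Fourier inversion shows that the density $d_T$ of $Y+U/T^2$ satisfies
$$
\|d_T-e_T\|_\infty=O(\kappa^{-3/2}+e^{-\gamma m}).
$$
Both functions integrate to one, and $\int_{|y|>m}|e_T|=O(e^{-m})$. Hence
$$
\|d_T-e_T\|_1=2\int(e_T-d_T)_+\le Cm^d\|d_T-e_T\|_\infty+Ce^{-m}.
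$$
Replace $V$ by $I$ and discard the terms of order $\kappa^{-1}$. After decreasing $\gamma$, we obtain
$$
\|d_T-\varphi(1+\epsilon H)\|_1=O(\kappa^{-1}+a^{-1}+e^{-\gamma m}). \tag{10}
$$
Here $\varphi$ is the standard normal density and $H$ is an odd cubic polynomial with bounded coefficients.

Up to this error we may restrict to $|y|\le\log T$ and $|U|\le T^{1/2}$. There $L$ and $\ell(Y+U/T^2)$ differ by at most $1/T$. It remains to integrate $\varphi(1+\epsilon H)$ over $\{\ell\le x\}$, locally uniformly in $x$.

Write $y=s\theta+v$, where $s=|\Pi y|$, $\theta$ is a unit vector in the range of $\Pi$, and $\Pi v=0$. By (6), the region lies between the two regions
$$
s\le x^{1/2}+\epsilon A(\theta,v)\pm C\epsilon^2(1+|v|^2),
$$
where $|A|\le C(1+|v|)$ and $A(-\theta,-v)=-A(\theta,v)$. On integration, the terms of order $\epsilon$ arising from $A$ and from $H$ are odd in $(\theta,v)$, and so vanish. The integral is therefore ${\rm pr}(\chi^2_\nu\le x)+O(\epsilon^2)$. Together with (10), this proves Theorem 2(i). ∎

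### Proofs of Propositions 1–2

*Proof of Proposition 1.* The norm $\|\Gamma_r\|$ is the variation of an unreduced cumulant measure with its last argument restricted to $[0,1)$. This measure vanishes on configurations that split into two groups more than $R$ apart. Its support is therefore covered by $(2rR+3)^{r-1}$ products of unit intervals.

On each product, apply the formula for cumulants in terms of moments, followed by Hölder's inequality. The variation is at most
$$
\sum_\pi(|\pi|-1)!\,EZ^r\le r^{2r},
$$
where $\pi$ ranges over the partitions of $\{1,\ldots,r\}$ and $Z$ is Poisson with mean one. ∎

A base process thus belongs to $\mathcal N(B)$ with $B_r=r$, and has $\Sigma=I$. The same is true of the $2p$-variate process $(N,P)$. For these processes the Wasserstein bound in Lemma 2 is $O(T^{-\delta_1})$, where $\delta_1>0$ depends only on $p$, $K$ and $c$. We decrease $\delta_1$ as needed, and then take $\delta$ much smaller than $\delta_1$.

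*Proof of Proposition 2(i).* Take $T$ so large that $a>R$. Then the $X_l$ are independent. By (5),
$$
{\rm var}(X_l)=1/(8m)+O(\alpha/\kappa+a^{-1}).
$$
Lemma 2 and $\omega^2\ge225m$ now give $|\mu_l|\le e^{-225/16}+o(1)\le e^{-14}$. Summing the terms omitted from (1),
$$
\Big|\Xi-\cos\Big(\omega\sum_lX_l\Big)\Big|\le\sum_{|A|\le m}2^{|A|}e^{-14(8m-|A|)}\le3^{8m}e^{-98m}\le e^{-89m}. \tag{11}
$$
Each factor in (2) therefore lies in $[0,2]$ and has mean one.

A factor whose interval is further than $R$ from the set in question is independent of the events in that set and of the other factors. Including it does not change (2). The laws are thus consistent, and define a stationary process whose local laws have bounded densities.

The law on a given set involves $N$ only within distance $2T$ of the set. It involves the Poisson process generating $\mathcal A$ only within distance $6T$. Hence (2) factorizes over sets more than $12T$ apart.

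Now let $\phi$ depend on the events in $m$ intervals of length $a$. Condition on $\mathcal A$, expand the product in (2), and in any non-constant term select one factor $\Xi_b$. Each of the $m$ intervals is within distance $R$ of at most one set $b+D_l$. Every summand of (1) therefore contains a centred factor whose set $b+D_l$ is further than $R$ from all $m$ intervals. That factor is independent of everything else in the term, so the term has mean zero.

Thus $E\phi(N^*)=E\phi(N)$. In particular the moment measures of orders up to $m$ agree, as do the laws on unit intervals, and $N^*$ is a base process. ∎

*Proof of Proposition 2(ii) and (iii).* In case (ii), compute $L$ and $Y$ from $N$ and put $\tau=1$. In case (iii), compute them from $N+P$ and put $\tau=1/2$.

Only points of $\mathcal A$ in $[-2T,2T]$ can affect the record, and there is at most one such point. By (2), the modification changes ${\rm pr}(L\le x_T)$ by exactly
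$$
\frac{e^{-8}}{2T}\int_{-2T}^{2T}E[\Xi_b\,1\{L\le x_T\}]\,db. \tag{12}
$$

We first replace the integrand by a Gaussian expectation. Using the transform of $N$, put
$$
W_b=\kappa^{-1/2}\int f(u-b/a)\{|w_1(u)|^2-1\}\,du.
$$
The intervals removed in defining the $X_l$ have total length $O(m\alpha)$. So (3) with $r=2$, together with (11), gives
$$
E|\Xi_b-\cos\omega W_b|=O(e^{-89m}+m\kappa^{-1/4}).
$$

The vector $(W_b,Y)$ consists of quadratic statistics of $N$, or of $(N,P)$. Put
$$
\theta_k(b)=\int f(u-b/a)g_k(u)\,du\Big/\int g_1^2.
$$
By Bessel's inequality, $\sum_k\theta_k^2\le1$. Up to $O(\kappa^{-1}+a^{-1})$, equation (5) gives
$$
{\rm var}(W_b)=1,\qquad{\rm var}(Y)=I,\qquad{\rm cov}\{W_b,{\rm tr}(AY_k)\}=\tau\theta_k(b)A_{11}.
$$
The value $\tau=1/2$ arises because in case (iii) the normalized transform is the sum of the transforms of $N$ and $P$, divided by $\sqrt2$.

Let $(W^\circ,Y^\circ)$ be centred normal with exactly these covariances. By Lemmas 2 and 3, the integrand in (12) equals
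$$
H_T(b)+O(e^{-89m}+mT^{-\delta_1}),\qquad H_T(b)=E[\cos(\omega W^\circ)\,1\{|\Pi Y^\circ|^2\le x_T\}], \tag{13}
$$
uniformly in $b$.

Let $\rho(b)=\{\sum_k(\theta_k-\bar\theta)^2\}^{1/2}$, where $\bar\theta$ is the mean of the $\theta_k$. Since $f$ is bounded and has bounded variation,
$$
1\ge\rho(b)\ge\frac{\theta_1-\theta_2}{\sqrt2}=\frac{\int f(u-b/a)f(u)\,du}{\int f^2}\ge1-C|b|/T. \tag{14}
$$
Conditioning on $\Pi Y^\circ$ and using rotational symmetry gives
$$
H_T(b)=\exp\{-\omega^2(1-\tau^2\rho^2)/2\}\,J(\omega\tau\rho),
$$
where
$$
J(s)=(2\pi)^{-1/2}\int_{z^2\le x_T}\cos(sz)\,e^{-z^2/2}\,{\rm pr}(\chi^2_{\nu-1}\le x_T-z^2)\,dz.
$$
Here $\chi^2_0=0$, and $|J|\le1$.

The probability in this integral is $(x_T-z^2)^{(\nu-1)/2}$ times a smooth positive function. In a Fourier integral, an upper endpoint factor $(z_0-z)^{\lambda-1}A(z)$, with $A$ smooth and $\lambda>0$, contributes
$$
\Gamma(\lambda)A(z_0)s^{-\lambda}e^{i(sz_0-\lambda\pi/2)}+o(s^{-\lambda})
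$$
as $s\to\infty$ (Erdélyi, 1956, §2.8). Taking $\lambda=(\nu+1)/2$ and adding the two endpoints gives
$$
J(s)=s^{-(\nu+1)/2}\big[\gamma_T\cos\{sx_T^{1/2}-(\nu+1)\pi/4\}+o(1)\big].
$$
This holds uniformly for $x_T$ near $x$, with $\gamma_T$ bounded away from zero.

For large $m$ we can choose $\omega$, with $225m\le\omega^2\le226m$, so that
$$
\omega\tau x_T^{1/2}-(\nu+1)\pi/4\in2\pi\mathbb Z.
$$
Put $E_0=\exp\{-\omega^2(1-\tau^2)/2\}$. We have three estimates.

- If $\rho(b)\ge1-\omega^{-3/2}$, the phase is within $O(\omega^{-1/2})$ of $2\pi\mathbb Z$. Hence $J(\omega\tau\rho)\ge\gamma\omega^{-(\nu+1)/2}$ and $H_T(b)>0$.
- By (14), the first case includes $|b|\le T\omega^{-2}$. For these $b$ we have $H_T(b)\ge\gamma\omega^{-(\nu+1)/2}E_0$.
- If $\rho(b)<1-\omega^{-3/2}$, then $|H_T(b)|\le E_0\exp(-\omega^{1/2}/8)$.

It follows that, for large $m$,
$$
T^{-1}\int_{-2T}^{2T}H_T(b)\,db\ge\gamma\,m^{-(\nu+5)/4}E_0.
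$$
In case (ii), $E_0=1$. In case (iii), $E_0\ge e^{-84.75m}$. The error in (13) is negligible when $m\le T^\delta$ and $m\le\delta\log T$, respectively, provided $\delta$ is small. Substituting in (12) proves both claims. ∎

### Proofs of Theorems 1(ii) and 2(ii)

For Theorem 2, the test is applied after adding an independent copy of $P$. This changes each cumulant norm by at most one. Otherwise the two proofs are the same.

Start with the unit-rate Poisson process $N^{(0)}$. Given the base process $N^{(i-1)}$, choose $T_i\in\mathcal T$ so large that the following hold.

- Proposition 2 applies with $m_i=m(T_i)$.
- The integer $m_i$ exceeds $m_{i-1}$ and the prescribed order of agreement with the Poisson process.
- The scale $a$ at $T_i$ exceeds both $T_{i-1}+1$ and the range of $N^{(i-1)}$.

Here $m_0=T_0=1$. Let $N^{(i)}$ be whichever of $N^{(i-1)}$ and its modification has the larger size error at $T_i$. By Proposition 2 and the triangle inequality, that error is at least $m_i^{-(\nu+6)/4}$, or $e^{-85m_i}$, respectively. In either case $N^{(i)}$ is a base process with range $12T_i$.

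Later stages do not change the law on any interval of length $T_i$. The laws on bounded intervals are therefore eventually constant, and define a simple stationary process $N$. It has the same size error at $T_i$ as $N^{(i)}$.

The moment measures of $N$ of orders up to $m_{i+1}$ are those of $N^{(i)}$. They are Poisson up to order $m_1$, and each reduced cumulant measure has compact support. If $m_i<r\le m_{i+1}$, then $B_r>T_i$ by the definition of $m(T_i)$. Proposition 1 gives
$$
\|\Gamma_r\|\le(12Cr^3T_i)^r\le(12Cr^3B_r)^r.
$$
Hence $N\in\mathcal N(B)$ and $N+P\in\mathcal N_P(B)$. ∎

### Proofs of Corollaries 1–2

For Corollary 1 we may assume $\varepsilon_T>0$. Choose $B$ increasing so rapidly that, for all large $T$,
$$
m(T)\le\min\{\delta\log T,\ \log(1/\varepsilon_T)/85\},
$$
and apply Theorem 2(ii).

For Corollary 2, the condition $\log B_r=O(\log r)$ makes $m(T^\delta)$ at least a power of $T$. The condition $\log B_r=O(r)$ gives $m(T^\delta)\ge\gamma\log T$, and $\log B_r=o(r)$ gives $m(T^\delta)/\log T\to\infty$. The upper bounds follow from Theorems 1(i) and 2(i).

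Conversely, suppose $\log B_r/\log r\to\infty$ along a sequence. At the corresponding lengths $T=B_r/2$ we have $m(T)<r=T^{o(1)}$. Theorem 1(ii) then gives $\Delta_T\ge T^{-o(1)}$ along a subsequence. If $\log B_r/r\to\infty$ along a sequence, the same lengths have $m(T)=o(\log T)$, and Theorem 2(ii) gives the same conclusion in $\mathcal N_P(B)$.

Finally, take $B_r=e^{\zeta r}$ with $\zeta\ge\max(1,1/\delta,85/\varepsilon)$. Then $m(T)\le\zeta^{-1}\log T$, and Theorem 2(ii) gives $\Delta_T\ge T^{-\varepsilon}$ for arbitrarily large $T$. ∎

## References

Benjamini, I., O. Gurel-Gurevich, and R. Peled (2012). On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

Błaszczyszyn, B., D. Yogeshwaran, and J. E. Yukich (2019). Limit theory for geometric statistics of point processes having fast decay of correlations. *Annals of Probability 47*, 835–895.

Bradley, R. C. and A. R. Pruss (2009). A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications 119*, 3300–3318.

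Brillinger, D. R. (1972). The spectral analysis of stationary interval functions. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability 1*, 483–513.

Cohen, E. A. K. and A. J. Gibberd (2022). Wavelet spectra for multivariate point processes. *Biometrika 109*, 837–851. Statements are quoted from arXiv:1908.02634.

Cong, T., A. Xia, and J. E. Yukich (2026). Quantitative CLTs for geometric statistics of dependent marked point processes. arXiv:2606.27898.

Derksen, H., P. Ivanov, C. H. Lee, and E. Viola (2024). Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143.

Diakonikolas, I., P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola (2010). Bounded independence fools halfspaces. *SIAM Journal on Computing 39*, 3441–3462.

Döring, H., S. Jansen, and K. Schubert (2022). The method of cumulants for the normal approximation. *Probability Surveys 19*, 185–270.

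Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.

Fenzl, M. (2019). Asymptotic results for stabilizing functionals of point processes having fast decay of correlations. arXiv:1909.13274.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 50*, 333–355.

Hawkes, A. G. and D. Oakes (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability 11*, 493–503.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics 19*, 293–325.

Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. *Theory of Probability and its Applications 4*, 319–329.

Matérn, B. (1960). Spatial variation. *Meddelanden från Statens Skogsforskningsinstitut 49*(5).

Saulis, L. and V. A. Statulevičius (1991). *Limit Theorems for Large Deviations*. Kluwer.
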